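\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{The price of a pseudo-likelihood in high-dimensional quantile prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs posteriors for sparse quantile prediction attain the fast rate $s\log(d)/n$ without knowing the sparsity $s$, provided that their temperature is set using the constant $K$ of a Bernstein condition. This paper shows that no choice of prior, and no rule that learns the temperature from the pseudo-likelihood, removes the need to know $K$. The lower bounds hold for every estimator that sees the data only through the empirical quantile risk on the parameter set. Such an estimator, if it attains the fast rate for one value of $K$, has excess risk at least of order $n^{-1/2}$ for a constant multiple of that value, even when the best predictor is zero. With bounded data and $s$ and $K$ both unknown, the best possible ratio to the minimax risk is exactly of order $(n/\log d)^{1/4}$. It is attained by the scaled Student prior at inverse temperature $n^{3/4}(\log d)^{1/4}$. In contrast, the empirical risks of two half-samples suffice for a constant ratio.
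\end{abstract}

\section{Introduction}

Quantile regression \cite{KB} is often applied to data with more covariates than observations. Sparsity makes prediction possible in this regime, and it has been exploited through $\ell_1$ penalties \cite{BC} and $\ell_0$ penalties \cite{CL}. Bayesian treatments usually rest on the asymmetric Laplace working likelihood \cite{YM}, which amounts to exponentiating the empirical quantile risk. The resulting posterior has the wrong asymptotic variance, and must be corrected before it is used for inference \cite{YWH}.

For prediction, Mai \cite{Mai} showed that this pseudo-likelihood works well when combined with the scaled Student prior of \cite{DT}. At inverse temperature $\lambda=\sqrt n$ the Gibbs posterior has excess risk of order $s\log(d)/\sqrt n$. Under a Bernstein condition with constant $K$, and with $\lambda$ of order $n/K$, this improves to $Ks\log(d)/n$. The second result needs no eigenvalue condition on the design and no knowledge of $s$. It does need $K$, which plays the role of the inverse conditional density at the quantile and is rarely known. One would like a single posterior that adapts to both parameters, perhaps with a better prior or with a hyperprior on $\lambda$.

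We determine how far such an improvement can go. Call an estimator \emph{risk-based} if it depends on the sample only through the empirical risk function on the parameter set. This allows any prior, any penalty, any summary of the posterior, and any tuning by hierarchical Bayes, marginal likelihood or information criteria. We prove that every risk-based estimator misses the minimax rate, for some $(s,K)$, by a factor of order $(n/\log d)^{1/4}$. The posterior of \cite{Mai} attains this factor at a temperature that is, up to a logarithm, the geometric mean of the two used there. The loss comes from compressing the sample to its pseudo-likelihood, since hold-out validation adapts at a constant cost.

Several negative results are related to ours. Bayesian procedures can be inconsistent under misspecification \cite{GL,GvO}, which has motivated many rules for choosing the temperature \cite{WM}. One rule based on posterior predictive checks was recently shown to degenerate in Gaussian models \cite{Le}. Penalized empirical risk minimization is suboptimal for aggregation \cite{Lec}, and it can fail for every regularizer in stochastic convex optimization \cite{KSS}. These results concern procedures of a prescribed form. Access to the data through the empirical risk alone is studied in \cite{ACKL}, where the bound is on the number of gradient queries. Here the entire function is known and computation is unlimited. Arlot and Bartlett \cite{AB} showed that no selection rule adapts, in general, to margin conditions that vary from model to model. Our margin condition is global, the case in which adaptation is known to be possible \cite{BM}. We know of no earlier lower bound for sparse quantile prediction that covers all priors and all temperatures computed from the pseudo-likelihood.

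The proof disguises a random signal as additional noise. This idea comes from Gaussian regression with unknown variance, where it rules out adaptation once $s\log(d/s)$ exceeds $n$ \cite{Ver,GHV}. For the quantile pseudo-likelihood we find an obstruction at far smaller sparsity, where the full sample presents none. We measure it by a worst-case ratio, like the price of adaptivity of \cite{CH}.

Section \ref{s:model} describes the problem and the estimators. Section \ref{s:theory} states the results, Section \ref{s:app} applies them to common tuning methods, and Section \ref{s:concl} concludes. Proofs are in Appendix \ref{s:proofs}.

\section{Model and method}\label{s:model}

{\bf Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $\ell_q$ norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\cK$ for the Kullback--Leibler divergence. Also $[k]=\{1,\dots,k\}$, $e_b$ is a standard basis vector and $\one$ is the vector of ones. Put
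\[
L=\log d,\qquad N=n/\log d .
\]
The letters $c,C$ denote positive absolute constants that may change from line to line. They do not depend on the quantile level. Throughout, $n$ exceeds an absolute constant, and
\begin{equation}\label{e:regime}
n\le d,\qquad (\log d)^5\le n\quad(\text{that is, } L\le N^{1/4}).
\end{equation}

\subsection{Problem statement}

Fix $\tau\in(0,1)$ and let $\ell_\tau(y,x)=(y-x)(\tau-1_{\{y\le x\}})$. Given independent pairs $(Y_i,X_i)\in\R\times\R^d$ with common law $\bP$, the risk and the empirical risk are
\[
R(\theta)=\E\,\ell_\tau(Y,X^\top\theta),\qquad
r_n(\theta)=\frac1n\sum_{i=1}^n\ell_\tau(Y_i,X_i^\top\theta).
\]
The aim is a small excess risk $\cE(\theta)=R(\theta)-\inf_{\R^d}R$. As in \cite{Mai}, the conditional quantile need not be linear, and the parameter set is an $\ell_1$ ball, here $\Theta=\{\theta:\|\theta\|_1\le1\}$.

\subsection{Gibbs posteriors and risk-based estimators}

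The Gibbs posterior with the scaled Student prior is
\begin{equation}\label{e:gibbs}
\hat\rho_\lambda(\theta)\propto e^{-\lambda r_n(\theta)}\pi(\theta),\qquad
\pi(\theta)\propto 1_\Theta(\theta)\prod_{j=1}^d(\varsigma^2+\theta_j^2)^{-2},\qquad \varsigma=\frac1{nd}.
\end{equation}
Its mean is denoted by $\hat\theta_\lambda$.

An estimator with values in $\R^d$ is \emph{risk-based} if it is a measurable function of $(r_n(\theta))_{\theta\in\Theta}$ and of independent randomness. It is \emph{globally risk-based} if it may use $(r_n(\theta))_{\theta\in\R^d}$. In both cases it may depend on $n$, $d$ and $\tau$. Since randomization is allowed, our lower bounds also apply to the risk averaged over a posterior.

For comparison we use a hold-out estimator $\hat\theta_{\rm ho}$. From the first $n_1=\lfloor n/2\rfloor$ observations, compute an empirical risk minimizer over $\Theta$ and the posterior means with $\lambda=n_1/A$, for all powers of two $A\in[16,n_1/L]$. Return the candidate with the least empirical risk on the other observations. This estimator uses two empirical risk functions and is not risk-based.

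\section{Theoretical results}\label{s:theory}

\subsection{Assumptions}

\begin{assume}\label{a:bdd}
Almost surely $|Y|\le1$ and $\|X\|_\infty\le1$.
\end{assume}

The loss is then at most $2$ on $\Theta$. The moment condition of \cite{Mai} holds with $C_{\rm x}=\sqrt d$, a constant that enters the proofs there only through a logarithm, and $\varsigma$ in \eqref{e:gibbs} is the corresponding prior scale.

\begin{assume}\label{a:sparse}
The risk has a minimizer $\theta^*$ over $\R^d$ with $\|\theta^*\|_0\le s$ and $\|\theta^*\|_1\le1/2$.
\end{assume}

\begin{assume}\label{a:bern}
For this $\theta^*$ and all $\theta\in\Theta$, $\ \E|X^\top(\theta-\theta^*)|^2\le K\,\cE(\theta)$.
\end{assume}

This is the Bernstein condition of \cite{Mai}. It is void if $K=\infty$. The minimizer need not be unique. Let $\cM(s,K)$ be the set of laws that satisfy the three assumptions. It grows with $s$ and with $K$. We take $K\in[8,\infty]$, where $8$ is a convenient reference value, and put
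\[
\cR(\hat\theta;s,K)=\sup_{\bP\in\cM(s,K)}\E\,\cE(\hat\theta),\qquad
\psi(s,K)=\min\Big\{\frac{Ks\log d}{n},\sqrt{\frac{\log d}{n}}\Big\}.
\]

\subsection{Main results}

We begin with the benchmark. It follows from standard arguments, and the margin adaptivity of hold-out is due to \cite{BM,Mas}.

\begin{prop}\label{p:bench}
For all $1\le s\le d$ and $K\in[8,\infty]$, every estimator satisfies $\cR(\hat\theta;s,K)\ge c\,\psi(s,K)$, and $\cR(\hat\theta_{\rm ho};s,K)\le C\psi(s,K)$.
\end{prop}

\subsubsection{Lower bounds}

Consider two small parts of $\cM(s,K)$. In $\cM(s,8)$ the Bernstein constant is small, and in $\cM(0,K)$ the best predictor is zero. On their union the hold-out estimator has excess risk at most $C(s+K)\log(d)/n$. For risk-based estimators the sum becomes a product.

\begin{theorem}\label{t:main}
For all $2\le s\le d$ and $K\in[8,\infty]$, every risk-based estimator satisfies
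\[
\max\big\{\cR(\hat\theta;s,8),\ \cR(\hat\theta;0,K)\big\}
\ \ge\ c\,\min\Big\{\frac{Ks\log d}{n},\ \sqrt{\frac{\min(K,\log d)}{n}}\Big\}.
\]
\end{theorem}

If $K\ge\log d$ or $Ks^2(\log d)^2\le n$, the right side is $c\,\psi(s,K)$. The union is then as hard as all of $\cM(s,K)$. The bound is sharp in these cases, because either $\hat\theta_{n/(2K)}$ or the empirical risk minimizer over $\Theta$ attains $C\psi(s,K)$; see Theorem \ref{t:gibbs} and \eqref{e:rad}.

The mechanism is as follows. An observation whose residual keeps one sign on $\Theta$ adds an affine function to $r_n$. The empirical risk records the sum of these functions but not their individual sizes. Large terms with mean zero are noise, and call for a large $K$. Small terms with a common direction are signal. The two can have nearly the same sum in distribution.

It follows that underestimating $K$ by a constant factor can destroy the fast rate entirely.

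\begin{cor}\label{c:cliff}
Let $1\le A\le c\sqrt N$. Suppose that a risk-based estimator satisfies $\cR(\hat\theta;s,8)\le As\log(d)/n$ for all $1\le s\le d$. Then for all $K\ge CA$,
\[
\cR(\hat\theta;0,K)\ge c\sqrt{\frac{\min(K,\log d)}{n}} .
\]
\end{cor}

One might hope to escape by evaluating $r_n$ outside $\Theta$, as an unconstrained prior does. The product persists, on a smaller range.

\begin{theorem}\label{t:global}
Let $s\ge2$, $K\ge8$ and $K^3s^2(\log d)^4\le n$. Every globally risk-based estimator satisfies
\[
\max\big\{\cR(\hat\theta;s,8),\ \cR(\hat\theta;0,K)\big\}\ \ge\ c\,\frac{Ks\log d}{n}.
\]
\end{theorem}

\begin{cor}\label{c:nof}
Let $f:[8,\infty)\to(0,\infty)$ be any function. For all $n$ larger than a number depending only on $f$, no globally risk-based estimator satisfies $\cR(\hat\theta;s,K)\le f(K)\,s\log(d)/n$ for all $1\le s\le d$ and all finite $K\ge8$.
\end{cor}

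\begin{rmk}
Every law used in the proofs of Theorems \ref{t:main} and \ref{t:global} has $1/2\le\E X_j^2\le1$ for each covariate $j$, so the effect is not caused by badly scaled covariates. The designs are collinear, which the fast rate of \cite{Mai} permits. Under restricted eigenvalue and density conditions, the $\ell_1$ penalty can be tuned without knowing the density \cite{BC}.
\end{rmk}

\subsubsection{Matching upper bounds}

The next result covers the Gibbs posterior whether or not its temperature suits $K$. For $2K\le A$, the term $As/N$ is the fast rate of \cite{Mai}.

\begin{theorem}\label{t:gibbs}
Let $16\le A\le N$ and $\lambda=n/A$. For all $1\le s\le d$, $K\in[8,\infty]$ and $\bP\in\cM(s,K)$,
\[
\E\,\cE(\hat\theta_\lambda)\le\E\,\E_{\theta\sim\hat\rho_\lambda}\cE(\theta)
\le C\min\Big\{\frac{As}{N},\Big(\frac AN\Big)^{1/3}\Big\}+\frac{4}{\sqrt N}\,1_{\{2K>A\}} .
\]
\end{theorem}

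Define the price of adaptation of an estimator as
\[
\Lambda(\hat\theta)=\sup_{1\le s\le d,\ 8\le K\le\infty}\frac{\cR(\hat\theta;s,K)}{\psi(s,K)} .
\]
Proposition \ref{p:bench} gives $\Lambda(\hat\theta_{\rm ho})\le C$. For risk-based estimators we obtain the exact order.

\begin{theorem}\label{t:price}
With the infimum taken over all risk-based estimators,
\[
c\Big(\frac{n}{\log d}\Big)^{1/4}\le\ \inf_{\hat\theta}\Lambda(\hat\theta)\ \le C\Big(\frac{n}{\log d}\Big)^{1/4}.
\]
The upper bound holds for the mean of \eqref{e:gibbs}, and for a draw from it, with $\lambda=n^{3/4}(\log d)^{1/4}$. Every globally risk-based estimator has $\Lambda(\hat\theta)\ge c\,(n/\log^4d)^{1/5}$.
\end{theorem}

By this criterion, no prior on $\Theta$ and no temperature learned from the pseudo-likelihood improves on one fixed Student posterior by more than a constant.

\section{Applications}\label{s:app}

\subsection{Hierarchical and empirical Bayes}

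The asymmetric Laplace likelihood with scale $v$ is proportional to $v^{-n}\exp\{-nr_n(\theta)/v\}$. Under any joint prior on $\theta$, $v$ and further hyperparameters, the posterior is therefore a function of $r_n$. So are the marginal likelihood and the optimal variational approximation in a fixed family. Theorems \ref{t:main} and \ref{t:price} apply when the prior is supported on $\Theta$. Theorem \ref{t:global} and Corollary \ref{c:nof} apply to every prior on $\R^d$, including horseshoe and spike-and-slab priors.

\subsection{Penalized estimators}

The same bounds hold for minimizers of $r_n$ plus a deterministic penalty, with the penalty level chosen by any criterion computed from the fitted vectors and their empirical risks. An example is the information criterion of \cite{LNP}, whose penalty carries a diverging factor. Theorem \ref{t:gibbs} shows that letting $A$ diverge slowly gives the rate $As\log(d)/n$ for each fixed $K$ and large $n$. By Corollary \ref{c:nof}, some diverging factor is unavoidable.

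The lower bounds do not cover procedures that return to the individual observations. These include cross-validation, the bootstrap, SafeBayes \cite{GvO}, sandwich corrections \cite{YWH}, and priors or penalties built from the design matrix.

\section{Conclusion}\label{s:concl}

A sparse Gibbs posterior adapts to the sparsity when the Bernstein constant is known. When both are unknown, any method confined to the pseudo-likelihood on $\Theta$ loses a factor of order $(n/\log d)^{1/4}$, and the Student posterior loses no more. Cross-validation is suggested in \cite{Mai} as a practical refinement. Our results show that some such use of the sample is necessary for adaptation.

Two gaps remain. When $K<\log d$ and $Ks^2(\log d)^2>n$, Theorem \ref{t:main} is sharp only up to a factor $\sqrt{\log(d)/K}$. For globally risk-based estimators we place the exponent of the price between $1/5$ and $1/4$, and do not determine it.

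\appendix
\section{Proofs}\label{s:proofs}

Since $\ell_\tau(y,x)=\ell_{1-\tau}(-y,-x)$, we assume $\tau\ge1/2$. To \emph{symmetrize} a pair $(Y,W)$ is to multiply it by an independent uniform sign. Its expected loss at $u$ then equals $\frac12\E|Y-W^\top u|$, whatever $\tau$ is.

\subsection{The construction}\label{s:constr}

Let $\delta=10^{-3}$ and $8\le K<\infty$. Fix a power of two $k\in[1,\sqrt N]$ and a number
\begin{equation}\label{e:sigma}
0<\sigma\le\delta\min\{N^{-1/2},\ (kL)^{-1},\ Kk/N\}.
\end{equation}
Put
\[
q=\lfloor L/2\rfloor\ge L/3,\qquad a=\frac1{8k},\qquad h=k\sigma,\qquad \gamma=\frac hL,\qquad \mu=2\sigma\sqrt L .
\]
From \eqref{e:sigma} and $L^2\le\sqrt N$ we get $\sigma L^2\le\delta$ and
\begin{equation}\label{e:rel}
h\le\delta/L,\qquad h^2\le\delta\gamma,\qquad k\mu^2\le4\delta\gamma,\qquad \sigma^2N\le\delta Kh .
\end{equation}

\medskip\noindent\textit{Step 1: a $k$-dimensional problem.}
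Call a law $\nu$ of $(Y,W)\in\R\times\R^k$ \emph{admissible} if $\|W\|_\infty\le Y\le1$ almost surely, and call $g=\frac\tau2\E_\nu W$ its \emph{tilt}. Let $\zeta$ be uniform on $\{-1,1\}^k$. Define $Q_\nu$ as the following mixture, in which (a), (b) and (c) are symmetrized.
\begin{itemize}
\item[(a)] With probability $\gamma$: $W=\zeta$, and $Y$ is independent and uniform on $[-1,1]$.
\item[(b)] With probability $1/8$: $W=16k\mu\,e_b$ with $b$ uniform on $[k]$. Independently, $Y=0$ with probability $(1+\sigma/\mu)/2$, and $Y=16k\mu a$ otherwise.
\item[(c)] For each $t=0,\dots,\log_2k$, with probability $h/\beta_t$, where $\beta_t=\min\{1,32h2^{t/2}\}$: choose $I$ uniformly among the $2^t$ dyadic intervals of $[k]$ of length $k2^{-t}$. Set $W_b=\beta_t\zeta_b1_{\{b\in I\}}$, and let $Y$ be independent and uniform on $\{\pm\beta_ta|I|\}$.
\item[(d)] With probability $1/2$: $(Y,W)\sim\nu$.
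\end{itemize}
The probabilities in (c) sum to at most $\sum_t(h+2^{-t/2}/32)\le hL+1/8$. The total is thus below one, and the remaining mass is put at $(0,0)$. By \eqref{e:rel}, always $|Y|\le1$ and $\|W\|_\infty\le1$.

Parts (a), (b) and (c) contribute to $\E WW^\top$ multiples of the identity. The coefficients are $\gamma$, $32k\mu^2\le128\delta\gamma$ and $\sum_th\beta_t2^{-t}\le128h^2\le128\delta\gamma$. Hence for all $u\in\R^k$,
\begin{equation}\label{e:second}
\E_{Q_\nu}(W^\top u)^2\le\tfrac32\gamma\|u\|^2+\tfrac12\E_\nu(W^\top u)^2 .
\end{equation}

Let $F(u)=\E_{Q_\nu}\ell_\tau(Y,W^\top u)$, a convex function on $\R^k$. For $\|u\|_1\le1$, the four parts give, in order,
\begin{equation}\label{e:F}
F(u)-F(0)=\frac\gamma4\|u\|^2+\sum_{b=1}^kw(u_b)+\Phi(u)-g^\top u,
\end{equation}
where, with the sum over all dyadic intervals,
\[
w(x)=\frac{\mu+\sigma}2|x|+\frac{\mu-\sigma}2\big(|x-a|-a\big),\qquad
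\Phi(u)=\frac\sigma2\sum_I|I|\ \E\Big(\Big|\sum_{b\in I}\zeta_bu_b\Big|-a|I|\Big)_+ .
\]
For (a) we used $\E|Y-x|=(1+x^2)/2$ for $|x|\le1$. For (c) we used $\frac12(|y-x|+|y+x|)=y+(|x|-y)_+$ for $y\ge0$, and $h2^{-t}=\sigma|I|$. For (d) the residual is nonnegative, so the loss is $\tau(Y-W^\top u)$.

The function $w$ vanishes at zero and has slopes $-\mu$, $\sigma$, $\mu$ on $(-\infty,0)$, $(0,a)$, $(a,\infty)$. In particular $w(x)\ge\sigma|x|$. If $\|g\|_\infty\le\mu$, the right side of \eqref{e:F} without $\Phi$ is $(\gamma/2)$-strongly convex and is minimized at the point $u^g\in[0,a]^k$ with
\begin{equation}\label{e:ug}
u^g_b=\min\{a,\ 2(g_b-\sigma)_+/\gamma\}.
\end{equation}
Since $\Phi$ is nonnegative and vanishes on $[0,a]^k$,
\begin{equation}\label{e:growth}
F(u)-F(u^g)\ge\frac\gamma4\|u-u^g\|^2\qquad(\|u\|_1\le1).
\end{equation}
As $\|u^g\|_1\le1/8$, convexity shows that $u^g$ minimizes $F$ on all of $\R^k$. Note that $u_b^g\in\{0,a\}$ unless $g_b$ lies in the short interval $J=(\sigma,\sigma+\sigma/(16L))$.

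\medskip\noindent\textit{Step 2: embedding $q$ copies.}
We have $k2^q\le d$. Index $k2^q$ of the $d$ coordinates by the pairs $(b,\omega)\in[k]\times\{0,1\}^q$. Given admissible laws $\nu_1,\dots,\nu_q$, define $\bP$ as follows. With probability $1/2$, $(Y,X)=(0,\pm\one)$ with a uniform sign. Otherwise choose $j$ uniformly in $[q]$, draw $(Y,W)$ from $Q_{\nu_j}$, set $X_{b,\omega}=W_b\,\omega_j$, and set the other coordinates to zero. Assumption \ref{a:bdd} holds.

Define $u_j(\theta)\in\R^k$ by $u_j(\theta)_b=\sum_\omega\omega_j\theta_{b,\omega}$, so that $\|u_j(\theta)\|_1\le\|\theta\|_1$. With $F_j$ the function $F$ for $\nu_j$,
\begin{equation}\label{e:lift}
\begin{aligned}
R(\theta)&=\frac14|\one^\top\theta|+\frac1{2q}\sum_{j}F_j(u_j(\theta)),\\
\E(X^\top\theta)^2&=\frac12(\one^\top\theta)^2+\frac1{2q}\sum_j\E_{Q_{\nu_j}}\big(W^\top u_j(\theta)\big)^2 .
\end{aligned}
\end{equation}

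Call $\bP$ a \emph{noise law} if each $\nu_j$ has tilt zero and $\E_{\nu_j}(W^\top u)^2\le\frac14Kh\|u\|^2$ for all $u$. Call it a \emph{signal law} if $\E_{\nu_j}(W^\top u)^2\le\gamma\|u\|^2$ for all $j$ and $u$, and the $k\times q$ matrix of tilts $(g_1,\dots,g_q)$ is \emph{good}, meaning that
\begin{itemize}
\item[(G1)] all entries lie in $[-\mu,\mu]$;
\item[(G2)] at most $k-1$ entries lie in $J$;
\item[(G3)] at least $kq/100$ entries are at least $2\sigma$.
\end{itemize}
A matrix with independent $\mathcal N(0,\sigma^2)$ entries is good with probability at least $7/8$. Indeed, (G1) fails with probability at most $2kq/d^2$. The expected number of entries in $J$ is at most $kq/(32L)\le k/64$, so (G2) fails with probability at most $1/64$. An entry exceeds $2\sigma$ with probability more than $1/50$, so by Chebyshev's inequality (G3) fails with probability at most $200/(kq)$.

\medskip\noindent\textit{Step 3: a noise law belongs to $\cM(0,K)$.}
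Here $u^g=0$, so $\theta^*=0$ minimizes $R$. For $\|u\|_1\le1$, formula \eqref{e:F} and Lemma \ref{l:dyadic} give $F_j(u)-F_j(0)\ge(\gamma/4+h/8)\|u\|^2$. By \eqref{e:second},
\[
\E_{Q_{\nu_j}}(W^\top u)^2\le(3\gamma/2+Kh/8)\|u\|^2\le K[F_j(u)-F_j(0)].
\]
Also $(\one^\top\theta)^2\le|\one^\top\theta|$ on $\Theta$. Assumption \ref{a:bern} now follows from \eqref{e:lift}.

\medskip\noindent\textit{Step 4: a signal law belongs to $\cM(2k,8)$.}
Build $\theta^*$ from zero as follows. For each $b$, add $a$ to the coordinate $(b,\omega)$ with $\omega_j=1_{\{u_b^{g_j}=a\}}$. For each of the at most $k-1$ pairs $(b,j)$ with $0<u_b^{g_j}<a$, add $u_b^{g_j}$ to the coordinate $(b,e_j)$. Finally subtract the total of these amounts from the coordinate $(1,0)$, which enters no $u_j$. Then
\[
u_j(\theta^*)=u^{g_j}\ \text{ for all }j,\qquad \one^\top\theta^*=0,\qquad \|\theta^*\|_0\le2k,\qquad\|\theta^*\|_1\le4ka=\tfrac12 .
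\]
So $\theta^*$ minimizes every term of $R$ in \eqref{e:lift}. By \eqref{e:second} and \eqref{e:growth}, for $\|u\|_1\le1$,
\[
\E_{Q_{\nu_j}}\big(W^\top(u-u^{g_j})\big)^2\le2\gamma\|u-u^{g_j}\|^2\le8[F_j(u)-F_j(u^{g_j})].
\]
Assumption \ref{a:bern} with constant $8$ follows as in Step 3.

\medskip\noindent\textit{Step 5: separation.}
Let $\cE^0$ and $\cE^1$ be the excess risks under a noise law and a signal law. We claim that
\begin{equation}\label{e:sep}
\cE^0(\theta)+\cE^1(\theta)\ge\Delta:=\sigma/3200\qquad\text{for all }\theta\in\R^d .
\end{equation}
Fix $j$, write $g=g_j$, and let $F^0,F^1$ be the two versions of $F_j$. The convex function $(F^0+F^1)/2$ satisfies \eqref{e:F} with tilt $g/2$. By Step 1, its minimum over $\R^k$ is attained in $[0,a]^k$. On this cube $\Phi=0$, and $F^0(u)-F^0(0)+F^1(u)-F^1(u^g)$ is a sum of nonnegative terms, one for each coordinate. If $g_b\ge2\sigma$, then $u^g_b=a$, and the term for $u_b=x\in[0,a]$ is
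\[
\frac\gamma4x^2+\sigma x+(g_b-\sigma)(a-x)-\frac\gamma4(a^2-x^2)\ \ge\ \sigma a-\frac{\gamma a^2}4\ \ge\ \frac{\sigma a}2 .
\]
By (G3) and \eqref{e:lift}, the left side of \eqref{e:sep} is at least $\frac1{2q}\cdot\frac{kq}{100}\cdot\frac{\sigma a}2=\Delta$.

\medskip\noindent\textit{Step 6: reduction to testing.}
Suppose that we have a noise law $\bP_0$, laws $\bP_Z$ indexed by a random $Z$, and a statistic $T$ of the sample and its mixture labels, with these properties:
\begin{itemize}
\item[(i)] $\bP_Z$ is a signal law for $Z$ in a set $\mathcal G$ of probability at least $3/4$;
\item[(ii)] under $\bP_0$ and all $\bP_Z$ with $Z\in\mathcal G$, the estimator $\hat\theta$ is the same randomized function of $T$;
\item[(iii)] the laws of $T$ under $\bP_0^{\otimes n}$ and $\E_Z\bP_Z^{\otimes n}$ are within $1/4$ in total variation.
\end{itemize}
After conditioning on $Z\in\mathcal G$, the distance in (iii) is at most $1/2$. So either $\cE^0(\hat\theta)\ge\Delta/2$ has probability at least $1/4$ under $\bP_0$, or its complement has probability at least $1/4$ under the conditioned mixture. On the complement, \eqref{e:sep} gives excess risk at least $\Delta/2$ under every signal law. Therefore
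\begin{equation}\label{e:reduction}
\max\{\cR(\hat\theta;2k,8),\ \cR(\hat\theta;0,K)\}\ge\Delta/8=c\,\sigma .
\end{equation}

\subsection{Proofs for the lower bounds}

\begin{proof}[\bf Proof of Theorem \ref{t:main}]
Replacing $K$ by $\min(K,\sqrt N)$ leaves the claimed bound unchanged, so assume $K\le\sqrt N$. Then $KL\le N$. Let $k$ be the largest power of two not exceeding $\min\{s/2,\sqrt{N/(KL)}\}$, and let $\sigma=\delta\min\{Kk/N,N^{-1/2}\}$. Condition \eqref{e:sigma} holds, $2k\le s$, and
\[
\sigma\ge\frac\delta4\min\{Ks/N,\ \sqrt{K/n},\ N^{-1/2}\}.
\]
By \eqref{e:reduction} it suffices to verify (i)--(iii).

Put $M_0=n/(4q)\in[N/2,3N/4]$. Let $\xi\in\R^k$ have independent entries, uniform on $[-\sqrt3,\sqrt3]$. For $\bP_0$, let each $\nu_j$ be the law of
\[
Y=1,\qquad W=(2\sigma/\tau)\sqrt{M_0}\,\xi .
\]
Then $\|W\|_\infty\le6\sigma\sqrt N\le1$, the tilt is zero, and $\E(W^\top u)^2\le12\sigma^2N\|u\|^2\le12\delta Kh\|u\|^2$. So $\bP_0$ is a noise law.

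Let $Z_1,\dots,Z_q$ be independent standard Gaussian vectors in $\R^k$. For $\bP_Z$, let $\nu_j$ be the point mass at
\[
Y=1,\qquad W=(2\sigma/\tau)Z_j .
\]
Its tilt is $\sigma Z_j$. If the matrix of tilts is good, then $\|W\|_\infty\le4\mu\le1$ and $\|W\|^2\le16k\mu^2\le\gamma$. This proves (i).

Let $T$ record the mixture labels of all observations (including $j$), the observations not drawn from part (d), and, for each $j$, the sum of the vectors $W$ drawn from $\nu_j$. On $\Theta$, an observation from $\nu_j$ has loss $\tau(1-W^\top u_j(\theta))$. Thus $T$ determines $r_n$ on $\Theta$, which proves (ii).

The labels and the observations outside (d) have the same law in both experiments. Condition on them, and let $M_j$ be the number of draws from $\nu_j$. It is binomial with mean $M_0$. After division by $(2\sigma/\tau)\sqrt{M_0}$, the $m=kq$ coordinates of the sums are the variables $S$ of Lemma \ref{l:tv} under $\bP_0$, and the variables $S'$ under the mixture. By Lemma \ref{l:clt}, the constant $B$ is absolute. Since $m/M_0\le kL/N\le N^{-1/4}$, Lemma \ref{l:tv} gives (iii).
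\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c:cliff}]
By monotonicity in $K$, assume $8\le K\le\sqrt N$. Put $\varepsilon=\sqrt{\min(K,L)/n}$. Then $\varepsilon N/K\ge1$: it equals $\sqrt N/K$ if $K\ge L$, and is at least $\sqrt N/L$ otherwise. Take $s=\lceil2\varepsilon N/K\rceil\le3\varepsilon N/K\le d$. Theorem \ref{t:main}, with its constant denoted by $c_1$, bounds the maximum of the two risks below by $c_1\varepsilon$. But $\cR(\hat\theta;s,8)\le3A\varepsilon/K<c_1\varepsilon$ when $K>3A/c_1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:global}]
The hypothesis reads $K^3s^2L^3\le N$. Let $k$ be the largest power of two not exceeding $s/2$, and let $\sigma=\delta Kk/N$. Then \eqref{e:sigma} holds and
\begin{equation}\label{e:extra}
K^2h\le\delta L^{-3}.
\end{equation}
Again we verify (i)--(iii). Let $H_1,\dots,H_k\in\{-1,1\}^k$ be the rows of a Hadamard matrix, so that $\sum_bH_bH_b^\top=kI_k$. Each $\nu_j$ will be the law of
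\[
(Y,W)=V\cdot(1,\epsilon H_b),\qquad (b,\epsilon)\text{ uniform on }[k]\times\{-1,1\},
\]
for a weight $V$. Call $(j,b,\epsilon)$ the \emph{cell} of the observation. There are $m=2kq$ cells, and each count is binomial with mean $M_0=n/(8kq)$. Put
\[
p=\sqrt\gamma/2,\qquad \eta=\sigma\sqrt{8k}/\tau,\qquad v=\eta^2M_0\le12\sigma^2N\le12\delta Kh .
\]

For $\bP_Z$, let $V=p+\eta Z_{j,b,\epsilon}$, with one independent standard Gaussian variable for each cell. The tilts are
\[
g_j=\frac{\tau\eta}{4k}\sum_b(Z_{j,b,1}-Z_{j,b,-1})H_b ,
\]
which are independent $\mathcal N(0,\sigma^2I_k)$ vectors. With probability at least $7/8-2m/d^2\ge3/4$, their matrix is good and all $|Z_{j,b,\epsilon}|\le2\sqrt L$. Since $4L\eta^2\le32k\mu^2\le128\delta\gamma\le p^2$, we then have $0\le V\le\sqrt\gamma$. Hence $\nu_j$ is admissible and $\E_{\nu_j}(W^\top u)^2\le\gamma\|u\|^2$. This proves (i).

For $\bP_0$, let $V=\min(G,1)$ independently of the cell, where $G$ is gamma distributed with mean $p$ and variance $v$. The tilt is zero and $\E V^2\le p^2+v\le Kh/4$, so this is a noise law. The shape of $G$ is $\alpha=p^2/v$. By \eqref{e:extra}, its scale $\vartheta=v/p$ satisfies
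\[
\vartheta^2\le576\,\delta^2K^2hL\le576\,\delta^3L^{-2}\le(8L)^{-2}.
\]
As $p\le1/4$, Chernoff's bound gives $\mathbb P(G>1)\le e^{-1/(2\vartheta)}2^{p/\vartheta}\le e^{-1/(4\vartheta)}\le d^{-2}$. Replacing $V$ by $G$ therefore changes the law of the sample by at most $n/d^2$ in total variation.

Let $T$ record all labels (including cells), the observations outside (d), and the total weight in each cell. For $V\ge0$ we have $\ell_\tau(Vy,Vx)=V\ell_\tau(y,x)$. So $T$ determines $r_n$ on all of $\R^d$, which proves (ii).

Condition on the labels and on the observations outside (d). A cell with count $M$ has total weight $Mp+\sqrt v\,S$ under untruncated gamma weights, and $Mp+\sqrt v\,S'$ under the mixture. Here $S,S'$ are as in Lemma \ref{l:tv}, with $\xi=(G-p)/\sqrt v$. We have
\[
\alpha M_0=p^2/\eta^2\ge(128\sigma L)^{-1}\ge2 .
\]
A sum of $M$ copies of $G$ is gamma with shape $M\alpha$, so Lemma \ref{l:clt} allows $B=C/\alpha$. Finally,
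\[
\frac{Bm}{M_0}\le ChL^2\le\frac CL,\qquad \frac m{M_0}\le\frac{4k^2L}N\le\frac4{L^2}.
\]
Lemma \ref{l:tv} gives (iii), and \eqref{e:reduction} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c:nof}]
Suppose that such an estimator exists. Let $c_2$ be the constant of Theorem \ref{t:global}, and fix $K>\max\{8,f(8)/c_2\}$. Take $s=\lfloor\sqrt{N/(KL)^3}\rfloor\ge N^{1/8}K^{-3/2}-1$, which tends to infinity with $n$. Since $\cR(\hat\theta;s,8)<c_2Ks/N$, the theorem gives $\cR(\hat\theta;1,K)\ge c_2Ks/N$. This exceeds $f(K)/N$ for large $n$.
\end{proof}

\subsection{Proofs for the upper bounds and the benchmark}

\begin{proof}[\bf Proof of Theorem \ref{t:gibbs}]
The first inequality is Jensen's. For the second we follow the usual PAC-Bayesian argument \cite{Cat,DT,Mai}. Of the standing conditions on $n$ and $d$, it uses only $4\le n\le d$. Put
\[
D=\inf_\rho\Big\{\int\cE\,{\rm d}\rho+\frac{\cK(\rho,\pi)}\lambda\Big\}.
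\]
Recall that $\hat\rho_\lambda$ minimizes $\int r_n\,{\rm d}\rho+\cK(\rho,\pi)/\lambda$. Hence
\begin{equation}\label{e:min}
\E\Big[\int(r_n-r_n(\theta^*))\,{\rm d}\hat\rho_\lambda+\frac{\cK(\hat\rho_\lambda,\pi)}\lambda\Big]\le D .
\end{equation}

\noindent\textit{Step 1: the case $2K\le A$.}
For $\theta\in\Theta$ let $U=\ell_\tau(Y,X^\top\theta)-\ell_\tau(Y,X^\top\theta^*)$. The loss is $1$-Lipschitz, so $|U|\le2$ and $\E U^2\le K\cE(\theta)$. From $e^{-x}\le1-x+x^2$ on $[-1,1]$ we get $\E e^{-U/A}\le e^{-\cE(\theta)/(2A)}$. By independence,
\[
\E\exp\{\lambda[\cE(\theta)/2-r_n(\theta)+r_n(\theta^*)]\}\le1 .
\]
Integrate against any prior $\pi'$ on $\Theta$, and apply the Donsker--Varadhan formula and Jensen's inequality. For every data-dependent $\rho$ this gives
\begin{equation}\label{e:pac}
\frac12\,\E\int\cE\,{\rm d}\rho\le\E\Big[\int(r_n-r_n(\theta^*))\,{\rm d}\rho+\frac{\cK(\rho,\pi')}\lambda\Big].
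\end{equation}
With \eqref{e:min}, we obtain $\E\int\cE\,{\rm d}\hat\rho_\lambda\le2D$.

\medskip\noindent\textit{Step 2: arbitrary $K$.}
Symmetrization, contraction and the maximal inequality for Rademacher sums give, with independent signs $\epsilon_i$,
\begin{equation}\label{e:rad}
\E\sup_\Theta(R-r_n)\le2\,\E\Big\|\frac1n\sum_i\epsilon_iX_i\Big\|_\infty\le2\sqrt{\frac{2\log(2d)}n}\le\frac4{\sqrt N}.
\end{equation}
With \eqref{e:min}, this yields $\E\int\cE\,{\rm d}\hat\rho_\lambda\le D+4/\sqrt N$. It also bounds the expected excess risk of an empirical risk minimizer over $\Theta$ by $4/\sqrt N$.

\medskip\noindent\textit{Step 3: bounding $D$.}
Let $\|\theta^0\|_0\le t$ with $t\ge1$, and $\|\theta^0\|_1\le1/2$. Let $\pi_0$ be the Student product law without truncation. Its coordinates have variance $\varsigma^2$, so by Markov's inequality it gives mass at least $1/2$ to the $\ell_1$ ball of radius $2d\varsigma=2/n$. Condition $\pi_0$ on this ball and translate by $\theta^0$. The resulting law $\rho$ is supported in $\Theta$, where $\pi\ge\pi_0$. Only the coordinates in the support of $\theta^0$ are translated, so ${\rm d}\rho/{\rm d}\pi\le2(1+\varsigma^{-2})^{2t}$. Hence $\cK(\rho,\pi)\le CtL$ and
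\[
D\le\cE(\theta^0)+2/n+CAt/N .
\]
The choice $\theta^0=\theta^*$ gives $D\le CAs/N$.

For the other bound we use Maurey's sampling argument. If $\theta^*\ne0$, average $t$ independent vectors, each equal to $\|\theta^*\|_1{\rm sign}(\theta^*_j)e_j$ with probability $|\theta_j^*|/\|\theta^*\|_1$. The average $\theta^0$ satisfies $\E(X^\top(\theta^0-\theta^*))^2\le1/(4t)$, so some realization has $\cE(\theta^0)\le t^{-1/2}$. If $\theta^*=0$, take $\theta^0=0$. With $t=\lceil(N/A)^{2/3}\rceil$ we get $D\le C(A/N)^{1/3}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:price}]
Take $K=N^{1/4}\ge L$ and $s=\lceil N^{1/4}\rceil$ in Theorem \ref{t:main}. One of $\cR(\hat\theta;s,8)$ and $\cR(\hat\theta;1,K)$ is then at least $cN^{-1/2}$, while $\psi(s,8)$ and $\psi(1,K)$ are at most $16N^{-3/4}$. This proves the lower bound. For globally risk-based estimators, argue in the same way from Theorem \ref{t:global}, with $K=(N/L^3)^{1/5}$ and $s=\lfloor K\rfloor$.

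For the upper bound take $A=N^{1/4}$ in Theorem \ref{t:gibbs}. Then $(A/N)^{1/3}=AN^{-1/2}$, so the first term is at most $CA\psi(s,K)$. If $2K>A$, then $\psi(s,K)\ge A/(2N)$, and the second term is $4A^2/N\le8A\psi(s,K)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:bench}]
\textit{Upper bound.} Condition on the first half of the sample. There are at most $d$ candidates, all in $\Theta$. Let $\cE_{\min}$ be their least excess risk, and let $n_2=n-n_1$.

Suppose that $Ks\le\sqrt N$. The grid contains some $A\in[2K,4K]$, so $\E\,\cE_{\min}\le CKs/N$ by Theorem \ref{t:gibbs}. Apply \eqref{e:pac} to the second half, with $\lambda=n_2/(2K)$, the uniform prior on the candidates, and the point mass at $\hat\theta_{\rm ho}$. This gives $\E\,\cE(\hat\theta_{\rm ho})\le2\E\,\cE_{\min}+4KL/n_2\le CKs/N$.

If $Ks>\sqrt N$, apply \eqref{e:rad} to each half. This gives $\E\,\cE_{\min}\le C/\sqrt N$ and $\E\,\cE(\hat\theta_{\rm ho})\le\E\,\cE_{\min}+C/\sqrt N$.

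\medskip\noindent\textit{Lower bound.} Decreasing $K$ and $s$, at the cost of a factor $2$ in $\psi$, assume $Ks\le\sqrt N$. For $\|\theta\|_1\le1/2$ define $\bP_\theta$ as follows. Draw $X$ uniformly from $\{-1,1\}^d$. Given $X$, let $Y$ be uniform on $[-1,1]$ with probability $4/K$, and equal to $\pm1$ with probabilities $\frac12-\frac2K\pm\frac2KX^\top\theta$, both at least $1/8$. Then symmetrize.

Direct integration gives the excess risk $\cE_\theta(z)=\|z-\theta\|^2/K$ for $z\in\Theta$. So $\bP_\theta\in\cM(s,K)$ if $\|\theta\|_0\le s$. The convex function $\cE_\theta+\cE_{\theta'}$ is minimized over $\R^d$ at $(\theta+\theta')/2$, where it equals $\|\theta-\theta'\|^2/(2K)$. Bounding $\cK$ by the $\chi^2$ divergence before symmetrization gives $\cK(\bP_\theta,\bP_{\theta'})\le64\|\theta-\theta'\|^2/K^2$.

Since $s\le\sqrt d$, there are at least $e^{csL}$ binary vectors with $s$ ones and pairwise Hamming distances at least $s/2$ \cite[Lemma 4.10]{Mas}. Multiply them by $c_0K/\sqrt N$, where $c_0\le1/2$. The divergences between the $n$-fold products are at most $128c_0^2sL$, and any two of the excess risks sum to at least $c_0^2Ks/(4N)$ everywhere. For a small absolute $c_0$, Fano's inequality gives the claim.
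\end{proof}

\subsection{Lemmas}

\begin{lemma}\label{l:dyadic}
In the notation of Section \ref{s:constr}, $\sigma\|u\|_1+\Phi(u)\ge h\|u\|^2/8$ whenever $\|u\|\le1$.
\end{lemma}
\begin{proof}
We use a Calder\'on--Zygmund stopping argument. Write $u_I$ for the restriction of $u$ to a dyadic interval $I$, and call $I$ \emph{heavy} if $\|u_I\|\ge4a|I|=|I|/(2k)$. The maximal heavy intervals are disjoint. Each satisfies $\|u_I\|\le|I|/k$: for $I=[k]$ because $\|u\|\le1$, and otherwise because its parent is not heavy.

Khintchine's inequality gives $\E|\sum_{b\in I}\zeta_bu_b|\ge\|u_I\|/2$. By Jensen's inequality, a maximal heavy interval therefore contributes to $\Phi(u)$ at least
\[
\frac\sigma2|I|\Big(\frac{\|u_I\|}2-a|I|\Big)\ge\frac\sigma8|I|\,\|u_I\|\ge\frac h8\|u_I\|^2 .
\]
A coordinate in no heavy interval has $|u_b|<1/(2k)$, so $\sigma|u_b|\ge2hu_b^2$. Summing proves the lemma.
\end{proof}

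\begin{lemma}\label{l:clt}
The standardized sum of $M$ independent variables, uniform on a common interval, has Kullback--Leibler divergence at most $C/M$ from $\mathcal N(0,1)$. A standardized gamma variable of shape $\beta\ge1$ has divergence at most $C/\beta$.
\end{lemma}
\begin{proof}
Johnson and Barron \cite[Theorem 1.4 of the arXiv version]{JB} prove the following. For i.i.d.\ summands with unit variance, Poincar\'e constant $C_P$ and divergence $D_1$ from the normal law, the standardized sum has divergence at most $2C_PD_1/M$. Both constants are finite for the uniform law.

The gamma law with unit scale has variance $\beta$ and entropy $\beta+\log\Gamma(\beta)+(1-\beta)\Gamma'(\beta)/\Gamma(\beta)$. By Stirling's expansions this is $\frac12\log(2\pi e\beta)+O(1/\beta)$. The divergence is $\frac12\log(2\pi e\beta)$ minus the entropy.
\end{proof}

\begin{lemma}\label{l:tv}
Let $\xi$ have mean zero and variance one. Suppose that for all integers $M\ge M_0/2>0$, the standardized sum of $M$ copies of $\xi$ has divergence at most $B/M$ from $\mathcal N(0,1)$. Let $M_1,\dots,M_m$ be random nonnegative integers, possibly dependent, with mean $M_0$ and variance at most $M_0$. Given these, let $S$ and $S'$ in $\R^m$ have independent coordinates, where $S_r$ is a sum of $M_r$ independent copies of $\xi$ and $S_r'\sim\mathcal N(0,M_r^2/M_0)$. Then the total variation distance between the conditional laws of $S$ and $S'$ has expectation at most
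\[
4m/M_0+\sqrt{(B+1)m/M_0}.
\]
\end{lemma}
\begin{proof}
By Chebyshev's inequality, all $x_r=M_r/M_0$ are at least $1/2$ outside an event of probability $4m/M_0$. In that case $S_r/\sqrt{M_r}$ has mean zero and variance one, while $S_r'/\sqrt{M_r}\sim\mathcal N(0,x_r)$. The divergence of the first law from the second is thus at most
\[
\frac B{M_r}+\frac12\Big(\log x_r+\frac1{x_r}-1\Big)\le\frac{2B}{M_0}+(x_r-1)^2 .
\]
The sum of the right sides has expectation at most $(2B+1)m/M_0$. Pinsker's and Jensen's inequalities finish the proof.
\end{proof}

\end{document}
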